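\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assum}{Assumption}
\newtheorem{problem}[assum]{Problem}
\newtheorem{defi}[assum]{Definition}
\newtheorem{remark}[assum]{Remark}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{coro}[assum]{Corollary}
\newtheorem{lemma}[assum]{Lemma}

\title{Sampled-data reachability analysis using shared simulations:
dimension-free cost under decaying sensitivity uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given interval bounds on its sensitivity matrices, the reachable set of a continuous-time system with $n$ states can be enclosed in an interval using at most $2n$ simulations.
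We first prove that $4K$ simulations, shared among the state components, match this enclosure up to an explicit margin $\delta(K)$.
The margin tends to zero uniformly in $n$ when the scaled widths of the sensitivity bounds, sorted along each row and each column, are dominated by a fixed summable sequence.
We then show that, for every dominating sequence, this trade-off is worst-case optimal up to absolute constants among deterministic methods that use only the bounds and simulations.
Finally, we determine how many simulations such methods need to approach the exact interval hull with any given accuracy, up to a factor polynomial in the dimensions.
Under the same decay condition, this number is also bounded independently of the dimensions.
The results are applied to chains and to networks with long-range interactions.
\end{abstract}

\begin{IEEEkeywords}
Numerical algorithms, Uncertain systems, Large-scale systems.
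\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
\IEEEPARstart{S}{afety} verification and abstraction-based control both need sets that are guaranteed to contain every state an uncertain system can reach.
Intervals are a common choice for large systems, since only two numbers per state component have to be found.
When these numbers come from simulations of the system, the central question is how many simulations a given accuracy requires.

Meyer, Coogan and Arcak~\cite{mca}, extending the sign-stable case of~\cite{xue}, showed that bounds on the sensitivity matrices and at most $2n$ simulations yield an interval over-approximation for a system with $n$ states.
Later work obtained better sensitivity bounds from second-order information~\cite{second}, and optimized the compensation terms while allowing nonsmooth maps~\cite{remainder}.
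With one simulation for each face of the interval, the best simulated points are the centers of Baumann~\cite{baumann}, and other forms from interval analysis use several points per face~\cite{simplex}.
All of these constructions treat the $2n$ faces separately.
Growth bounds and continuous-time embeddings~\cite{tira} need only a few integrations, but they can be conservative even when the sensitivity is sign-stable.
For arbitrary accuracy, the upper and lower bounds known for certified Lipschitz optimization~\cite{bachoc} and for reachability from random samples~\cite{liu} differ by factors exponential in the dimension.

This paper lets one simulation serve many faces.
The starting point is the grouping technique for the estimation of sparse Jacobians~\cite{cpr,coleman} and its extension to matrices with decaying entries, known as probing~\cite{probing}.
In reachability analysis, exact sparsity is exploited in~\cite{gruber}.
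As noted there, a continuous-time state depends on every variable connected to it by a directed path, so a sparse vector field usually has a dense sensitivity.
We therefore allow dense bounds and measure how fast their \emph{widths} decay.

We obtain three results, all under the bounded-sensitivity assumption of~\cite{mca}.
1) In Section~\ref{sub shared}, we compute from at most $4K$ simulations a guaranteed over-approximation that exceeds those of~\cite{mca} and~\cite{baumann} by at most an explicit margin $\delta(K)$.
If the widths have a summable decay along rows and columns, the cost of any fixed margin thus drops from linear in $n$ to independent of $n$.
2) In Section~\ref{sub optimal}, we prove a matching worst-case lower bound for every decay profile, valid for all deterministic methods based only on the bounds and on simulations.
We also show that $2n$ simulations can be necessary without decay.
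3) In Section~\ref{sec accuracy}, we go below the error of~\cite{mca,baumann} and give a formula for the number of simulations that these methods need for any accuracy.
It is exact up to a factor polynomial in the dimensions, and leads to a dimension-free count under summable decay.
Section~\ref{sec profile} derives the decay condition from bounds on the Jacobian of the vector field, and Section~\ref{sec examples} works out two examples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\label{sec prelim}
Following~\cite{mca}, we write $\mathcal{I}^n$ and $\mathcal{I}^{n\times m}$ for the sets of vectors and matrices whose entries are compact real intervals.
The system under study is
\begin{equation}
\label{eq system}
\dot x=f(t,x,p),\qquad x(t_0)\in X_0,\quad p\in P,
\end{equation}
where $f$ is continuously differentiable, $X_0\in\mathcal{I}^n$, $P\in\mathcal{I}^q$, and all solutions exist up to a given time $T>t_0$.

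Let $m\geq1$ be the number of components of $X_0\times P$ with positive width.
We rescale each of them to $[0,1]$, so that $X_0\times P$ is identified with $Y=[0,1]^m$.
Let $F(y)\in\R^n$ be the state at time $T$ for the initial state and parameter represented by $y\in Y$.
The reachable set is $F(Y)$, and a \emph{simulation} is an exact evaluation of $F$ at a point of $Y$.
The columns of $\partial F/\partial y$ are those of the sensitivity matrices, multiplied by the corresponding widths of $X_0\times P$.
The hypothesis of~\cite{mca} then reads as follows.

\begin{assum}
\label{assum bounded}
A matrix $S=[\underline s,\overline s]\in\mathcal{I}^{n\times m}$ is known such that $\frac{\partial F}{\partial y}(y)\in S$ for all $y\in Y$.
\end{assum}

Row $i$ of $S$ is denoted by $S_i$.
We say that $S$ is \emph{sign-stable} if none of its entries has $0$ in its interior.
The \emph{error} of an interval $\prod_i[\ell_i,u_i]\supseteq F(Y)$ is its distance to the exact interval hull,
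$$
\max_i\max\Big(\min_YF_i-\ell_i,\ u_i-\max_YF_i\Big).
$$

A \emph{method} is a deterministic procedure that knows $S$, performs finitely many simulations, and returns an interval containing $F(Y)$ for every continuously differentiable map $F$ satisfying Assumption~\ref{assum bounded}.
It may choose its simulations adaptively and read $\partial F/\partial y$ at the simulated points, although our constructions use neither option.
It has no other information on the system.
Note that every smooth map $F:\R^m\to\R^n$ arises from a system (\ref{eq system}), namely $\dot x=F(p)/(T-t_0)$ with $X_0=\{0\}$ and $P=Y$.

\begin{problem}
\label{pb}
Given $S$ and a required accuracy, find a method that achieves this accuracy with as few simulations as possible.
\end{problem}

Upper bounds on $F$ are obtained from lower bounds on $-F$, whose sensitivity lies in $-S$.
In the proofs we therefore construct only the $\ell_i$, and double the number of simulations.

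%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with one simulation per face}
\label{sec review}
We begin by recalling the results of~\cite{mca,baumann} in a common form.
For $z\in Y$, let
\begin{align}
\psi_{ij}(z_j)&=\min\{s(y_j-z_j)~|~s\in[\underline s_{ij},\overline s_{ij}],\ y_j\in[0,1]\}\nonumber\\
&=\min\big(-\overline s_{ij}z_j,\ \underline s_{ij}(1-z_j)\big),\label{eq psi}\\
L_i(z)&=F_i(z)+\textstyle\sum_{j}\psi_{ij}(z_j).\label{eq L}
\end{align}
By the mean value theorem, $L_i(z)\leq\min_YF_i$ for every $z\in Y$.

The main theorem of~\cite{mca} takes $\ell_i=L_i(\xi^i)$, where $\xi^i$ is the vertex with $\xi^i_j=0$ if $\underline s_{ij}+\overline s_{ij}\geq0$ and $\xi^i_j=1$ otherwise.
The sum in (\ref{eq L}) is then its compensation term.
We denote the resulting over-approximation by $\bar R^V$.

Next, set $a_{ij}=\max(0,-\underline s_{ij})$, $b_{ij}=\max(0,\overline s_{ij})$ and
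\begin{equation}
\label{eq data}
\zeta^i_j=\frac{a_{ij}}{a_{ij}+b_{ij}},\quad
\gamma_{ij}=\frac{a_{ij}b_{ij}}{a_{ij}+b_{ij}},\quad
\rho_{ij}=\overline s_{ij}-\underline s_{ij},
\end{equation}
with $0/0=0$.
The matrices $\gamma$ and $\rho$ are the same for $S$ and $-S$.
Baumann's over-approximation $\bar R^B$ takes $\ell_i=L_i(\zeta^i)$.
The first statement below is due to~\cite{baumann}.
The second gives the price of simulating another point, in terms of the seminorm $\|z\|_i=\sum_j\rho_{ij}|z_j|$.

\begin{lemma}
\label{lemma baumann}
Under Assumption~\ref{assum bounded}, $\bar R^B\subseteq\bar R^V$ and the error of $\bar R^B$ is at most $\max_i\sum_j\gamma_{ij}$.
Moreover, for all $i$ and $z\in Y$,
\begin{equation}
\label{eq perturbation}
L_i(\zeta^i)-\|z-\zeta^i\|_i\leq L_i(z)\leq L_i(\zeta^i).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq psi}), $\psi_{ij}$ has slope $-\underline s_{ij}$ on $(0,\zeta^i_j)$ and $-\overline s_{ij}$ on $(\zeta^i_j,1)$.
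Hence $\partial L_i/\partial z_j$ lies in $[0,\rho_{ij}]$ on the first interval and in $[-\rho_{ij},0]$ on the second.
Changing one coordinate at a time gives (\ref{eq perturbation}), and $z=\xi^i$ gives the inclusion.
The error bound follows from $L_i(\zeta^i)=F_i(\zeta^i)-\sum_j\gamma_{ij}$.
\end{proof}

If $S$ is sign-stable, then $\psi_{ij}(\xi^i_j)=\gamma_{ij}=0$, so both $\bar R^V$ and $\bar R^B$ are the exact interval hull.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with shared simulations}
\label{sec shared}
Inequality (\ref{eq perturbation}) shows that row $i$ needs the simulated point to be close to $\zeta^i$ only in the columns where $\rho_{ij}$ is large.
A large sensitivity that is known precisely imposes no constraint.
This motivates the following definition.

\begin{defi}
\label{def profile}
A \emph{profile} is a sequence $\sigma_1\geq\sigma_2\geq\dots\geq0$ tending to $0$.
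The matrix $S$ has profile $\sigma$ if, for all $k$, the $k^{th}$ largest entry of each row and of each column of $\rho$ is at most $\sigma_k$.
\end{defi}

Equivalently, for all $t>0$, each row and each column of $\rho$ has at most $D(t)=\#\{k~|~\sigma_k>t\}$ entries larger than $t$.
Every matrix has a profile, so this is not an additional assumption.
It becomes a decay condition when a single profile is required to hold in all dimensions.
For each integer $K\geq1$, define the margin
\begin{equation}
\label{eq delta}
\delta(K)=\int_0^\infty\min\left(D(t),\left\lfloor\frac{D(t)(D(t)-1)}{K}\right\rfloor\right)dt,
\end{equation}
which depends on the profile but not on $n$ or $m$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Over-approximation}
\label{sub shared}
Suppose that the rows are partitioned into classes.
In each nonempty class $C$, give each column $j$ an \emph{owner}, namely a row $l\in C$ maximizing $\rho_{lj}$, and set $z^C_j=\zeta^l_j$.
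The single point $z^C\in Y$ will serve all rows of $C$.
We find a suitable partition with a weighted version of the local search argument of Lov\'asz~\cite{lovasz}.

\begin{lemma}
\label{lemma partition}
If $S$ has profile $\sigma$, there is a partition into at most $2K$ classes such that $\|z^C-\zeta^i\|_i\leq\delta(K)$ for every class $C$ and every $i\in C$.
It is obtained by inserting the $n$ rows one at a time and then making at most $nK$ moves of a single row.
\end{lemma}
\begin{proof}
Let $\tau=\sigma_{K+1}$.
We have $D(t)\geq K+1$ for $t<\tau$ and $D(t)\leq K$ for $t\geq\tau$, so that
$$
\delta(K)=\int_0^\tau D\,dt+\theta,\qquad
\theta=\int_\tau^\infty\left\lfloor\frac{D(D-1)}{K}\right\rfloor dt<\infty.
$$
For rows $i\neq l$, define the symmetric weights
$$
w_{ilj}=\max\big(0,\min(\rho_{ij},\rho_{lj})-\tau\big),\qquad W_{il}=\textstyle\sum_jw_{ilj}.
$$
The \emph{load} of a class $C$ on row $i$ is $\sum_{l\in C\setminus\{i\}}W_{il}$.

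We claim that, however some or all of the rows are distributed among $2K$ classes, one class has load at most $K\theta/(K+1)$ on a given row $i$.
List the numbers $w_{ilj}$, over all $l\neq i$ and all $j$, as $v_1\geq v_2\geq\dots$, completed with zeros.
If $w_{ilj}>u>0$, then both $\rho_{ij}$ and $\rho_{lj}$ exceed $\tau+u$.
This leaves at most $D(\tau+u)$ choices for $j$, and for each of them at most $D(\tau+u)-1$ choices for $l$.
Therefore
$$
\sum_{r\geq K}v_r\leq K\sum_{r\geq1}v_{rK}
=K\!\int_0^\infty\!\left\lfloor\frac{\#\{r\,|\,v_r>u\}}{K}\right\rfloor du\leq K\theta.
$$
The terms $v_1,\dots,v_{K-1}$ contribute to at most $K-1$ classes.
At least $K+1$ classes remain, with total load at most $K\theta$, which proves the claim.

Now insert the rows one by one, each into a class with the smallest load on it.
Let $\Pi\geq0$ be the sum of $W_{il}$ over the unordered pairs of rows in the same class.
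After the insertions, $\Pi\leq nK\theta/(K+1)$.
While some row has a load larger than $\theta$ from its own class, move it to a class with the smallest load on it.
If $\theta=0$, then $\Pi=0$ and no move occurs.
Otherwise each move decreases $\Pi$ by more than $\theta/(K+1)$, so there are at most $nK$ moves.

In the final partition, let $i\in C$.
The points $z^C$ and $\zeta^i$ agree on the columns owned by $i$.
If column $j$ is owned by $l\neq i$, then $\rho_{lj}\geq\rho_{ij}$ and thus $\rho_{ij}=\min(\rho_{ij},\tau)+w_{ilj}$.
It follows that
$$
\|z^C-\zeta^i\|_i\leq\sum_j\min(\rho_{ij},\tau)+\sum_{l\in C\setminus\{i\}}W_{il}.
$$
The first sum is at most $\int_0^\tau D\,dt$ and the second is at most $\theta$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th shared}
Under Assumption~\ref{assum bounded}, let $\sigma$ be a profile of $S$ and $K\geq1$ an integer.
From at most $\min(4K,2n)$ simulations, at points chosen in advance, one obtains an interval $\bar R$ such that
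$$
F(Y)\subseteq\bar R\subseteq\bar R^B+[-\delta(K),\delta(K)]^n.
$$
The same inclusions hold with $\bar R^V$ in place of $\bar R^B$.
If $4K\geq2n$, then $\bar R=\bar R^B\subseteq\bar R^V$.
If $\sum_k\sigma_k<\infty$, then $\delta(K)\to0$ as $K\to\infty$.
\end{theorem}
\begin{proof}
If $2K\geq n$, put each row in its own class, so that $z^{\{i\}}=\zeta^i$.
Otherwise use the partition of Lemma~\ref{lemma partition}.
Simulate $z^C$ for each nonempty class and set $\ell_i=L_i(z^C)$ for $i\in C$.
By (\ref{eq perturbation}),
$$
L_i(\zeta^i)-\delta(K)\leq\ell_i\leq\min_YF_i.
$$
Repeating this for $-F$ gives $\bar R$, and Lemma~\ref{lemma baumann} gives the comparison with $\bar R^V$.
For each $t>0$, the integrand of (\ref{eq delta}) vanishes for large $K$ and is at most $D(t)$.
Since $\int_0^\infty D\,dt=\sum_k\sigma_k$, the last statement follows by dominated convergence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
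\subsection{Optimality}
\label{sub optimal}
Our lower bounds use the classical argument of modifying a function away from the evaluated points (see e.g.~\cite{sukharev}).
Note that a method performs at least one simulation, since adding a constant to $F$ preserves Assumption~\ref{assum bounded}.

\begin{lemma}
\label{lemma hiding}
Run a method on $F(y)=Ay$, where $A\in S$.
Let $Z$ be the set of simulated points and $\ell_i$ the returned lower bound.
If $h:\R^m\to\R$ is Lipschitz and $A_i+\nabla h\in S_i$ almost everywhere, then for all $y\in Y$,
$$
\ell_i\leq A_iy+h(y)-\min_Zh.
$$
\end{lemma}
\begin{proof}
For $\eps>0$, the function $g=\min(0,h-\min_Zh+\eps)$ vanishes on a neighborhood of $Z$.
Its gradient is almost everywhere $0$ or $\nabla h$, so it lies in the convex set $S_i-A_i$.
Convolution with a smooth probability density of small enough support gives a smooth function $\tilde g$ with the same two properties and with $|\tilde g-g|\leq\eps$.
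Adding $\tilde g$ to $F_i$ preserves Assumption~\ref{assum bounded} and changes nothing that the method observes.
The method thus returns the same $\ell_i$, and $\ell_i\leq A_iy+\tilde g(y)\leq A_iy+h(y)-\min_Zh+2\eps$.
Let $\eps\to0$.
\end{proof}

Suppose that every entry of $S$ is $[0,\rho_{ij}]$ or $[-\rho_{ij},0]$.
Then Lemma~\ref{lemma hiding} applies to $A=0$ and to the affine function $h$ that equals $\|y-\zeta^i\|_i$ on $Y$.
Taking $y=\zeta^i$ shows that, on $F=0$, every method returns
\begin{equation}
\label{eq hidden}
\ell_i\leq-\min_{z\in Z}\|z-\zeta^i\|_i.
\end{equation}
We next construct a matrix of this type in which any two rows conflict at all scales of the profile simultaneously.

\begin{theorem}
\label{th lower}
For every profile $\sigma$, integer $N\geq1$ and real $c<\delta(16N)/16$, there is a sign-stable matrix $S$ with profile $\sigma$ and at most $4N$ rows for which every method using at most $N$ simulations has error larger than $c$ on $F=0$.
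\end{theorem}
\begin{proof}
Let $\kappa$ be the smallest power of two with $\kappa^2>N$, so that $\kappa\geq2$ and $\kappa^2\leq4N$.
Let $\mathbb F$ be the field with $\kappa$ elements and $\varphi:\mathbb F\to\mathbb F_2$ an additive map with $\varphi(1)=1$.
For $r\geq1$, let $k_r\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $\min(r,\kappa/2)$.
Choose an additive subgroup $V_r\subseteq\mathbb F$ of size $2k_r$ containing $1$.
Exactly $k_r$ elements of $V_r$ satisfy $\varphi=1$.

The rows of $S$ are indexed by $v=(v_1,v_2)\in\mathbb F^2$.
The columns form blocks $r=1,\dots,r_0$.
Block $r$ has one column for each triple $(\iota,g,C)$, where $\iota\in\{1,2\}$, $g\in\mathbb F\setminus\{0\}$ and $C$ is a coset of $V_r$.
The entry of this column in row $v$ is
$$
\begin{cases}
(-1)^{\varphi(gv_\iota)}\,[0,\sigma_{2\kappa r}]&\text{ if }gv_\iota\in C,\\
\{0\}&\text{ otherwise.}
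\end{cases}
$$

To check the profile, let $t>0$ and $Q(t)=\lfloor D(t)/(2\kappa)\rfloor$.
We have $\sigma_{2\kappa r}>t$ if and only if $r\leq Q(t)$.
A row has at most $2(\kappa-1)$ nonzero entries in each block, hence at most $2\kappa Q(t)\leq D(t)$ entries of width larger than $t$.
A column of a block $r\leq Q(t)$ has $2k_r\kappa\leq2\kappa r\leq D(t)$ nonzero entries.
So $S$ has profile $\sigma$.

Take two distinct rows $v,v'$ and an index $\iota$ with $v_\iota\neq v'_\iota$.
For exactly $k_r$ values of $g$, the element $g(v_\iota-v'_\iota)$ belongs to $V_r$ and satisfies $\varphi=1$.
Each such $g$ gives a column of block $r$ in which one of the two rows has the entry $[0,\sigma_{2\kappa r}]$ and the other has $[-\sigma_{2\kappa r},0]$.
Hence, for all $z\in Y$,
$$
\|z-\zeta^v\|_v+\|z-\zeta^{v'}\|_{v'}\geq\Sigma,\qquad\Sigma=\sum_{r\leq r_0}k_r\sigma_{2\kappa r}.
$$
Since there are more than $N$ rows, two of them attain the minimum in (\ref{eq hidden}) at the same point of $Z$.
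The error is therefore at least $\Sigma/2$.

As $r_0\to\infty$, $\Sigma$ tends to $\int_0^\infty\sum_{r\leq Q(t)}k_r\,dt$.
If $Q(t)=0$, then $D(t)^2<4\kappa^2\leq16N$ and the integrand of $\delta(16N)$ is zero.
Otherwise, let $Q'=Q(t)+1\geq2$.
Using $k_r\geq\frac12\min(r+1,\kappa)$ and $Q'>D(t)/(2\kappa)$, we get
\begin{align*}
\sum_{r\leq Q(t)}k_r&\geq\frac12\sum_{r=2}^{Q'}\frac r{Q'}\min(Q',\kappa)\geq\frac{Q'}4\min(Q',\kappa)\\
&\geq\frac18\min\left(\frac{D(t)^2}{16N},D(t)\right).
\end{align*}
The limit of $\Sigma$ is thus at least $\delta(16N)/8$, and $\Sigma/2>c$ for $r_0$ large enough.
\end{proof}

Let $E(N)$ be the infimum of the margins $c\geq0$ such that, for every $S$ of any size with profile $\sigma$, some method with at most $N$ simulations always returns a subset of $\bar R^V+[-c,c]^n$.

\begin{coro}
\label{coro minimax}
For every profile and every $N\geq4$,
$$
\tfrac1{16}\,\delta(16N)\leq E(N)\leq\delta(\lfloor N/4\rfloor).
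$$
In particular, $E(N)\to0$ if and only if $\sum_k\sigma_k<\infty$.
\end{coro}
\begin{proof}
The inequalities are Theorems~\ref{th lower} and~\ref{th shared}, since $\bar R^V$ has zero error for sign-stable $S$.
If $\sum_k\sigma_k=\infty$, then $\delta(K)\geq\sum_k\min(\sigma_k,\sigma_{K+1})=\infty$ for all $K$.
\end{proof}

\begin{remark}
\label{rmk necessity}
Bounded row and column sums of $\rho$ cannot replace decay.
Let $S_{ij}=H_{ij}[0,1/n]$, where $H$ is a Hadamard matrix of order $n$.
The seminorms $\|\cdot\|_i$ coincide, and the $2n$ points $\zeta^i$ and $\mathbf 1-\zeta^i$ are at mutual distance at least $1/2$.
By (\ref{eq hidden}) and its counterpart for $-F$, a method with fewer than $2n$ simulations has error at least $1/4$ on $F=0$.

Decay along rows alone does not give a dimension-free count either.
Take one row for each ordered pair $j\neq k$, with $[0,1]$ in column $j$, $[-1,0]$ in column $k$ and zeros elsewhere.
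If $2^N<m$, two coordinates $j\neq k$ lie on the same side of $1/2$ in each of the $N$ simulations.
Then (\ref{eq hidden}) gives an error of at least $1/2$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with arbitrary accuracy}
\label{sec accuracy}
When $S$ is not sign-stable, $\bar R^V$ and $\bar R^B$ are in general larger than the exact hull.
We show in this section that the cost of reducing the error to $\eps>0$ is governed by
\begin{equation}
\label{eq Lambda}
\Lambda(\eps)=\max_i\ \sup_{\lambda\geq0}\ e^{-\lambda\eps}\prod_{j=1}^m(1+\lambda\gamma_{ij}).
\end{equation}
We have $\Lambda(\eps)\geq1$, with equality when $\eps$ is at least the error bound of Lemma~\ref{lemma baumann}.
For integers $d\geq1$, we also set
$$
c_d=6(d+1)^2\ln(e(d+1)),\qquad\eta(d)=\sum_k\min(\sigma_k,\sigma_{d+1}).
$$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{A covering estimate}
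Given $a_j,b_j>0$ for $j\in\{1,\dots,d\}$, let $\gamma_j=a_jb_j/(a_j+b_j)$ and
\begin{gather*}
\Delta(y,z)=\textstyle\sum_j\max\big(a_j(y_j-z_j),\,b_j(z_j-y_j)\big),\\
M(\lambda)=\textstyle\prod_j(1+\lambda\gamma_j),\qquad\Lambda_0(\eps)=\sup_{\lambda\geq0}e^{-\lambda\eps}M(\lambda).
\end{gather*}
The function $\Delta$ need not be symmetric, but it satisfies the triangle inequality.
A set $Z\subseteq[0,1]^d$ is an \emph{$\eps$-cover} if each $y\in[0,1]^d$ has some $z\in Z$ with $\Delta(y,z)\leq\eps$.

When $a_j=b_j$ for all $j$, $M$ is the magnitude function of a box in $\ell_1$~\cite{leinster}, and the measures $\mu_\lambda$ below are its weight measures.
The lower bound is a duality argument familiar from rate-distortion theory.
The last step, a random choice followed by a repair, goes back to Rogers~\cite{rogers}.

\begin{lemma}
\label{lemma cover}
The smallest size of an $\eps$-cover lies between $\Lambda_0(\eps)$ and $c_d\Lambda_0(\eps)$.
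\end{lemma}
\begin{proof}
For $\lambda>0$, let $\mu_\lambda$ be the product measure on $[0,1]^d$ whose $j^{th}$ factor has mass $b_j/(a_j+b_j)$ at $0$, mass $a_j/(a_j+b_j)$ at $1$ and density $\lambda\gamma_j$ in between.
Its total mass is $M(\lambda)$.

Fix $y\in[0,1]^d$.
Independently for each $j$, choose the endpoint $0$ with probability $b_j/(a_j+b_j)$ and the endpoint $1$ otherwise, and draw an independent standard exponential variable $\omega_j$.
Define $z_j(\lambda)$ by moving from $y_j$ towards the chosen endpoint, until either this endpoint is reached or the $j^{th}$ term of $\Delta(y,\cdot)$ equals $\omega_j/\lambda$.
Moves towards $0$ produce the density $\lambda\gamma_je^{-\lambda a_j(y_j-z_j)}$ on $(0,y_j)$ and the mass $e^{-\lambda a_jy_j}b_j/(a_j+b_j)$ at $0$.
Moves towards $1$ are symmetric.
Thus
\begin{equation}
\label{eq law}
z(\lambda)\text{ has the law }e^{-\lambda\Delta(y,z)}\mu_\lambda(dz).
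\end{equation}

\emph{Lower bound.}
The measure in (\ref{eq law}) has mass $1$.
Exchanging $a$ and $b$ gives a measure $\nu_\lambda$ of mass $M(\lambda)$ with $\int e^{-\lambda\Delta(y,z)}\nu_\lambda(dy)=1$ for all $z\in[0,1]^d$.
Each set $\{y~|~\Delta(y,z)\leq\eps\}$ then has $\nu_\lambda$-mass at most $e^{\lambda\eps}$.
So an $\eps$-cover has at least $e^{-\lambda\eps}M(\lambda)$ points.

\emph{Upper bound.}
Let $r=\eps d/(d+1)$ and $\mu=\int_0^\infty re^{-\lambda r}\mu_\lambda\,d\lambda$.
For fixed $y$, consider
$$
G(\lambda)=\Delta(y,z(\lambda))=\textstyle\sum_j\min(\omega_j/\lambda,R_j),
$$
where $R_j$ is the $j^{th}$ term of $\Delta(y,\cdot)$ at the chosen endpoint.
The function $G$ is continuous, nonincreasing and tends to $0$, while $\lambda G(\lambda)$ is nondecreasing.
Let $\lambda_0=\inf\{\lambda>0~|~G(\lambda)\leq r\}$.
Either $\lambda_0=0$ or $G(\lambda_0)=r$, and in both cases $\lambda G(\lambda)\geq\lambda_0r$ for $\lambda>\lambda_0$.
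By (\ref{eq law}) and Tonelli's theorem,
\begin{equation}
\label{eq fractional}
\mu\{z\,|\,\Delta(y,z)\leq r\}=\mathbb E\int_{\lambda_0}^\infty re^{-\lambda r}e^{\lambda G(\lambda)}d\lambda\geq1.
\end{equation}

We now bound the total mass $|\mu|$.
For $u\geq1$ we have $M(u\lambda)\leq u^dM(\lambda)$.
This gives $\Lambda_0(r)\leq e\Lambda_0(\eps)$, and also $M(\lambda)\leq M(\lambda_1)e^{(\lambda-\lambda_1)r/2}$ for $\lambda\geq\lambda_1=2d/r$.
Splitting $|\mu|=\int_0^\infty re^{-\lambda r}M(\lambda)d\lambda$ at $\lambda_1$ yields
$$
|\mu|\leq(2d+2)\Lambda_0(r)\leq2e(d+1)\Lambda_0(\eps).
$$

Cut coordinate $j$ into $\lceil d(d+1)\gamma_j/\eps\rceil$ equal segments, and mark in each segment the point at relative position $a_j/(a_j+b_j)$.
When $y_j$ is in a segment and $z_j$ is its marked point, the $j^{th}$ term of $\Delta$ is at most $\gamma_j$ times the length of the segment.
The product grid of the marked points is thus an $\frac\eps{d+1}$-cover, of size at most
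$$
M\big(d(d+1)/\eps\big)\leq(d+1)^dM(d/\eps)\leq(e(d+1))^d\Lambda_0(\eps).
$$
Draw $\lceil|\mu|d\ln(e(d+1))\rceil$ independent points from $\mu/|\mu|$.
Call a grid point $y$ missed if no drawn $z$ has $\Delta(y,z)\leq r$.
By (\ref{eq fractional}), this has probability at most $(e(d+1))^{-d}$, so some draw misses at most $\Lambda_0(\eps)$ grid points.
By the triangle inequality, the drawn and missed points together form an $\eps$-cover.
Its size is at most $|\mu|d\ln(e(d+1))+1+\Lambda_0(\eps)\leq c_d\Lambda_0(\eps)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Number of simulations}
Let $N_S(\eps)$ be the smallest $N$ for which some method uses at most $N$ simulations and has error at most $\eps$ on every $F$ satisfying Assumption~\ref{assum bounded}.

\begin{theorem}
\label{th accuracy}
For every $S\in\mathcal I^{n\times m}$ and $\eps>0$,
\begin{equation}
\label{eq general}
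\Lambda(\eps)\leq N_S(\eps)\leq2nc_m\Lambda(\eps).
\end{equation}
If $S$ has a summable profile $\sigma$, then for every integer $d\geq1$,
\begin{equation}
\label{eq free}
N_S(\eps+\eta(d))\leq2d^2c_d\Lambda(\eps),
\end{equation}
and $N_S(\eps)$ is bounded by a function of $\sigma$ and $\eps$ alone.
\end{theorem}
\begin{proof}
For the lower bound, let $A\in S$ be the matrix whose entries are closest to $0$, and run a method of error at most $\eps$ on $F(y)=Ay$.
Fix $i$ and let $J=\{j~|~\gamma_{ij}>0\}$.
If $J$ is empty, row $i$ contributes only the value $1$ to (\ref{eq Lambda}).
Otherwise, define $\Delta$ on the coordinates $J$ from $a_{ij}$ and $b_{ij}$.
Since $A_{ij}=0$ for $j\in J$, any $y_J\in[0,1]^J$ extends to a minimizer $y$ of $F_i$ on $Y$.
Lemma~\ref{lemma hiding} with $h(z)=\Delta(y_J,z_J)$ gives
$$
\min_{z\in Z}\Delta(y_J,z_J)\leq\min_YF_i-\ell_i\leq\eps.
$$
The projection of $Z$ on the coordinates $J$ is thus an $\eps$-cover.
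Lemma~\ref{lemma cover}, applied to each row, gives $|Z|\geq\Lambda(\eps)$.

To prove (\ref{eq free}), let $J_i=\{j~|~\rho_{ij}>\sigma_{d+1}\}$.
Then $|J_i|\leq d$, each column belongs to at most $d$ of these sets, and $\sum_{j\notin J_i}\rho_{ij}\leq\eta(d)$.
Take an $\eps$-cover of smallest size on the coordinates $j\in J_i$ with $\gamma_{ij}>0$ (a single empty point if there are none).
Complete its points with $\zeta^i_j$ on the remaining coordinates of $J_i$, where $s(y_j-\zeta^i_j)\geq0$ for all $s\in S_{ij}$ and $y_j\in[0,1]$.
By Lemma~\ref{lemma cover}, and allowing repetitions, this gives a list of $\lfloor c_d\Lambda(\eps)\rfloor$ points of $[0,1]^{J_i}$.
For each $y\in Y$, some $z$ in this list satisfies
\begin{equation}
\label{eq heavy}
\textstyle\sum_{j\in J_i}s_j(y_j-z_j)\geq-\eps\quad\text{for all }s\in S_i.
\end{equation}

Each $J_i$ meets at most $d(d-1)$ of the other sets.
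Greedy coloring therefore splits the rows into at most $d^2$ classes within which the sets $J_i$ are disjoint.
In each class and for each $k$, merge the $k^{th}$ points of all lists into one point of $Y$, with the unused coordinates set to $0$, and simulate it.
With $Z$ denoting the merged points of the class of $i$, let
$$
\ell_i=\min_{z\in Z}\Big(F_i(z)+\sum_{j\notin J_i}\psi_{ij}(z_j)\Big)-\eps.
$$
The mean value theorem, (\ref{eq psi}) and (\ref{eq heavy}) give $\ell_i\leq F_i(y)$ for all $y\in Y$.
Conversely, let $z$ attain the minimum above.
Set $y_j=z_j$ for $j\in J_i$, and let $y_j$ attain the minimum in (\ref{eq psi}) for $j\notin J_i$.
For $j\notin J_i$, every $s\in S_{ij}$ then satisfies $s(y_j-z_j)\leq\psi_{ij}(z_j)+\rho_{ij}$.
Hence $F_i(y)\leq\ell_i+\eps+\eta(d)$, which proves (\ref{eq free}).

The same construction with $J_i=\{1,\dots,m\}$ and one class per row proves the upper bound in (\ref{eq general}).
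Finally, for a summable profile we can choose $d$, depending only on $\sigma$ and $\eps$, such that $\eta(d)\leq\eps/4$.
Since $\gamma_{ij}\leq\rho_{ij}$, each product in (\ref{eq Lambda}) is at most $(1+\lambda\sigma_1)^de^{\lambda\eps/4}$.
So $\Lambda(\eps/2)$ is bounded in terms of $\sigma$ and $\eps$, and (\ref{eq free}) applied with $\eps/2$ bounds $N_S(\eps)$.
\end{proof}

\begin{remark}
\label{rmk cover}
Randomness serves only to construct the covers, which can be checked on a finite grid before any simulation.
The over-approximation is therefore always valid.
This preparation may take time exponential in $d$, whereas the partition of Lemma~\ref{lemma partition} needs a number of operations polynomial in $n$, $m$ and $K$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Obtaining a decay profile}
\label{sec profile}
For a given $S$, a profile is found by sorting the rows and columns of $\rho$.
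A profile valid in all dimensions can be obtained from the vector field.
Regard the parameters as states with zero dynamics, and let $\mathcal J$ be the Jacobian of the extended vector field.

\begin{assum}
\label{assum jacobian}
All components of $X_0\times P$ have width at most $w$.
A nonnegative matrix $\mathcal A$ is known such that $\mathcal J_{ii}\leq\mathcal A_{ii}$ and $|\mathcal J_{ij}|\leq\mathcal A_{ij}$ for $i\neq j$, along all trajectories of (\ref{eq system}) on $[t_0,T]$.
\end{assum}

The sensitivity of the extended system solves $\dot s=\mathcal Js$ with $s(t_0)=I$.
The usual comparison argument for growth bounds (see e.g.~\cite{tira}) gives $\frac d{dt}|s|\leq\mathcal A|s|$ entrywise almost everywhere, and thus $|s(T)|\leq e^{(T-t_0)\mathcal A}$.
After intersecting $S$ with the resulting bounds, which can only shrink $\bar R^B$, we have
\begin{equation}
\label{eq growth}
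\rho_{ij}\leq2w\big(e^{(T-t_0)\mathcal A}\big)_{ij}.
\end{equation}
The next lemma relies on the stability under products of the sparsity measures studied by Motee and Sun~\cite{motee}.

\begin{lemma}
\label{lemma profile}
Suppose that (\ref{eq growth}) holds and that, for some $\beta\in(0,1)$, all row and column sums of the entrywise power $(\mathcal A_{ij}^\beta)$ are at most $B$.
Then $S$ has the summable profile
$$
\sigma_k=2w\left(\frac{C_\beta}k\right)^{1/\beta},\qquad C_\beta=\sum_{l\geq0}B^l\left(\frac{(T-t_0)^l}{l!}\right)^\beta.
$$
\end{lemma}
\begin{proof}
The series converges by the ratio test.
Since $u\mapsto u^\beta$ is subadditive, induction on $l$ shows that the $\beta^{th}$ powers of the entries of $\mathcal A^l$ sum to at most $B^l$ along each row and column.
For $e^{(T-t_0)\mathcal A}$ these sums are thus at most $C_\beta$.
The $k^{th}$ largest entry of a row or column is therefore at most $(C_\beta/k)^{1/\beta}$.
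\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec examples}
All values in this section are derived analytically.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Chain of subsystems}
Consider $\dot x_i=f_i(t,x_{i-1},x_i,x_{i+1})$ over a horizon $T-t_0=1$, with $\partial f_i/\partial x_i\leq0$ and $|\partial f_i/\partial x_{i\pm1}|\leq1/2$.
The couplings may have either sign, and all components of $X_0$ have width $w$.
Assumption~\ref{assum jacobian} holds with a tridiagonal $\mathcal A$ whose row sums are at most $1$.
Let $S$ be any sensitivity bounds satisfying (\ref{eq growth}).

Here a partition can be written explicitly.
Group the rows by their residue modulo $2r+1$, and in each class give each column to a nearest row.
Row $i$ then owns all columns $j$ with $|i-j|\leq r$.
Since $(\mathcal A^l)_{ij}=0$ for $l<|i-j|$, inequality (\ref{eq perturbation}) shows that $4r+2$ simulations match $\bar R^B$ up to the margin $2w\sum_{l>r}1/l!$.
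Whatever the length of the chain, $26$ simulations give a margin below $5\cdot10^{-4}w$, and $38$ give a margin below $7\cdot10^{-7}w$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Long-range interactions}
Let $\sigma_k=k^{-\alpha}$ with $\alpha>1$, which up to scaling is the profile of Lemma~\ref{lemma profile}.
Since $D(t)=k$ on $[\sigma_{k+1},\sigma_k)$, the margin $\delta(K)$ is of the order of $\sum_{k\geq\sqrt K}\min(k,k^2/K)k^{-\alpha-1}$.
Corollary~\ref{coro minimax} then gives, with constants depending only on $\alpha$,
\begin{equation}
\label{eq rates}
E(N)\asymp
\begin{cases}
N^{-(\alpha-1)}&\text{ if }1<\alpha<2,\\
N^{-1}\ln N&\text{ if }\alpha=2,\\
N^{-\alpha/2}&\text{ if }\alpha>2.
\end{cases}
\end{equation}
Discarding the small entries and coloring the remaining pattern, as in the proof of (\ref{eq free}), would only guarantee the slower rate $N^{-(\alpha-1)/2}$.

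Suppose that $\mathcal A$ has bounded entries and a bounded number of nonzero entries per row and column, and that $w$ and $T-t_0$ are fixed.
Then Lemma~\ref{lemma profile} applies for every $\beta\in(0,1)$.
By (\ref{eq rates}), a margin $\eps$ is reached on such bounded-degree networks with $\eps^{-o(1)}$ simulations as $\eps\to0$, uniformly in $n$.

For the distance to the exact hull, Theorem~\ref{th accuracy} identifies the leading constant.
The related metric entropy estimates for boxes in~\cite{allard} have the same order, with different constants in their upper and lower bounds.

\begin{coro}
\label{coro power}
Let $\alpha>1$, and let $N(\eps)$ be the supremum of $N_S(\eps)$ over all matrices $S$ of any size with profile $k^{-\alpha}$.
As $\eps\to0$,
$$
\ln N(\eps)\sim(\alpha-1)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\frac\alpha{\alpha-1}}(4\eps)^{-\frac1{\alpha-1}}.
$$
\end{coro}
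\begin{proof}
We have $\gamma_{ij}\leq\rho_{ij}/4$, with equality for a single row with entries $[-\sigma_j/2,\sigma_j/2]$.
Hence the supremum of $\ln\Lambda(\eps)$ over $S$ is $\sup_\lambda(g(\lambda)-\lambda\eps)$, where $g(\lambda)=\sum_k\ln(1+\lambda k^{-\alpha}/4)$.
Comparison with an integral gives
$$
g(\lambda)\leq\Big(\frac\lambda4\Big)^{1/\alpha}\!\int_0^\infty\ln(1+u^{-\alpha})\,du=\frac{\pi(\lambda/4)^{1/\alpha}}{\sin(\pi/\alpha)},
$$
and the ratio of the two sides tends to $1$ as $\lambda\to\infty$.
The maximum of the right-hand side minus $\lambda\eps$ is the expression in the statement, and its maximizer tends to infinity as $\eps\to0$.
So $\sup_S\ln\Lambda(\eps)$ has the stated asymptotics, and (\ref{eq general}) gives the lower bound.
For the upper bound, apply (\ref{eq free}) with $\eps-\eps^2$ in place of $\eps$ and the smallest $d$ such that $\eta(d)\leq\eps^2$.
Since $\eta(d)=O(d^{1-\alpha})$, the term $\ln(2d^2c_d)=O(\ln(1/\eps))$ is negligible.
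\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec conclu}
Sharing simulations among the faces of an interval turns the count $2n$ of sensitivity-based reachability analysis into a trade-off between cost and accuracy.
When the widths of the sensitivity bounds have a summable decay along rows and columns, any fixed accuracy is reached with a number of simulations independent of the dimension.
The margin $\delta(K)$ is worst-case optimal up to absolute constants for every profile.
The cost of approaching the exact hull is determined up to a polynomial factor for every matrix of bounds.

These results count simulations only.
Each simulation still integrates all $n$ states, and the sensitivity bounds must be computed beforehand.
The lower bounds do not cover procedures that inspect the vector field or use bounds on higher derivatives.
A natural next question is how much the second-order bounds of~\cite{second} can improve the rates in (\ref{eq rates}).

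%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\bibitem{mca}
P.-J. Meyer, S.~Coogan, and M.~Arcak.
Sampled-data reachability analysis using sensitivity and mixed-monotonicity.
\emph{IEEE Control Systems Letters}, 2018. arXiv:1803.02214.

\bibitem{xue}
B.~Xue, M.~Fr\"anzle, and P.~N. Mosaad.
Just scratching the surface: Partial exploration of initial values in reach-set computation.
In \emph{IEEE Conference on Decision and Control}, 2017.

\bibitem{second}
P.-J. Meyer and M.~Arcak.
Interval reachability analysis using second-order sensitivity.
arXiv:1911.09775, 2019.

\bibitem{remainder}
M.~Khajenejad and S.~Z. Yong.
Tight remainder-form decomposition functions with applications to constrained reachability and interval observer design.
arXiv:2103.08638, 2021.

\bibitem{baumann}
E.~Baumann.
Optimal centered forms.
\emph{BIT}, 28:80--87, 1988.

\bibitem{simplex}
P.~Hansen, J.-L. Lagouanelle, and F.~Messine.
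Comparison between Baumann and admissible simplex forms in interval analysis.
\emph{Journal of Global Optimization}, 37, 2007.

\bibitem{tira}
P.-J. Meyer, A.~Devonport, and M.~Arcak.
TIRA: Toolbox for interval reachability analysis.
In \emph{Hybrid Systems: Computation and Control}, 2019.

\bibitem{bachoc}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz.
Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates.
arXiv:2102.01977, 2021.

\bibitem{liu}
J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada.
Fundamental limits of sampling-based reachability: Geometry and flow distortion.
arXiv:2610.40473, 2026.

\bibitem{cpr}
A.~R. Curtis, M.~J.~D. Powell, and J.~K. Reid.
On the estimation of sparse Jacobian matrices.
\emph{J. Inst. Math. Appl.}, 13:117--119, 1974.

\bibitem{coleman}
T.~F. Coleman and J.~J. Mor\'e.
Estimation of sparse Jacobian matrices and graph coloring problems.
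\emph{SIAM J. Numer. Anal.}, 20:187--209, 1983.

\bibitem{probing}
A.~Frommer, C.~Schimmel, and M.~Schweitzer.
Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions.
\emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.

\bibitem{gruber}
F.~Gruber, E.~S. Kim, and M.~Arcak.
Sparsity-sensitive finite abstraction.
arXiv:1704.03951, 2017.

\bibitem{lovasz}
L.~Lov\'asz.
On decomposition of graphs.
\emph{Studia Sci. Math. Hungar.}, 1:237--238, 1966.

\bibitem{sukharev}
A.~G. Sukharev.
Optimal strategies of the search for an extremum.
\emph{USSR Comput. Math. Math. Phys.}, 11(4), 1971.

\bibitem{leinster}
T.~Leinster.
The magnitude of metric spaces.
\emph{Documenta Mathematica}, 18:857--905, 2013.

\bibitem{rogers}
C.~A. Rogers.
A note on coverings.
\emph{Mathematika}, 4:1--6, 1957.

\bibitem{motee}
N.~Motee and Q.~Sun.
Sparsity and spatial localization measures for spatially distributed systems.
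\emph{SIAM J. Control Optim.}, 55(1), 2017.

\bibitem{allard}
T.~Allard and H.~B\"olcskei.
Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics.
arXiv:2504.18321, 2025.
\end{thebibliography}
\end{document}
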